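\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Sd}{S^{d-1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Convergence of Gradient Flows for Tightness Potentials\\ in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
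\maketitle

{\bf Keywords:} tightness potential, probabilistic $p$-frames, Wasserstein space, gradient flows, minimizing movements

\begin{abstract}
Wickman and Okoudjou constructed Wasserstein gradient flows for the tightness potential under a bound on a moment of order greater than two. In this paper we remove that bound, prove uniqueness, and find the limit. From every probabilistic frame the flow converges to an explicit tight frame at the sharp rate $e^{-8t/d}$, and the minimizing movement scheme follows it with error $O(\tau)$ uniformly in time. For every even $p$ we construct a flow in $P_p(\Rd)$, equal to theirs when $p=2$, which converges to a tight $p$-frame whenever the initial distribution of directions gives no mass to sets of codimension one. Finally, for even $p\geq4$, the normalized scheme for the distance $W_p$ converges geometrically to a tight $p$-frame from every initial measure, even a point mass.
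\end{abstract}

\section{Introduction}\label{sec:intro}

Let $d\geq2$ and let $p=2k\geq2$ be even. For a probability measure $\mu$ on $\Rd$ with finite $p$-th moment, write
$$M_p(\mu)=\int|x|^p\,d\mu(x),\qquad PFP_p(\mu)=\iint\ip{x}{y}^p\,d\mu(x)\,d\mu(y).$$
We study steepest descent for the $p$-tightness potential
$$TP_p(\mu)=\frac{PFP_p(\mu)}{M_p(\mu)}-c_{p,d}\,M_p(\mu),\qquad c_{p,d}=\frac{1\cdot3\cdots(p-1)}{d(d+2)\cdots(d+p-2)},$$
with $TP_p(\delta_0)=0$. This potential is nonnegative, and its other zeros are the tight probabilistic $p$-frames \cite{Sidelnikov,EO,WO}. The finitely supported ones correspond to weighted projective designs, and for $p=2$ to finite tight frames. Frame potentials and their gradient descent on finite frames have been studied in, for example, \cite{BF,CFM,BH}.

Wickman and Okoudjou \cite[Theorem 2.8]{WO} considered $TP_2$ on a set $\{M_r\leq L\}$ with $r>2$. Their theorem states that a subsequence of the minimizing movement scheme converges narrowly to a gradient flow satisfying an energy inequality. It does not give uniqueness, an error estimate, or convergence to a tight frame. For larger even $p$ they asserted, with numerical support, that a normalized potential should yield tight $p$-frames \cite[Section 2.6]{WO}; see also the thesis \cite{Wickman}, from which we take the name of the potential. We prove three results.
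\begin{enumerate}
\item For every even $p$, the flow of $TP_p$ is well posed on all of $P_p(\Rd)$, for a transport distance $D_p$ with $D_2=W_2$. It converges to a tight $p$-frame from an open dense set of initial data. This set contains every measure whose directions give no mass to sets of codimension one, however small its support (Theorem \ref{thm:main}).
\item For $p=2$ this set consists exactly of the probabilistic frames. We compute the limit and the sharp exponential rate, and show that the scheme has error $O(\tau)$ on the whole time axis (Theorem \ref{thm:two}).
\item For even $p\geq4$, the scheme for the usual distance $W_p$, with a fixed small step and the normalization $M_p=1$, converges geometrically to a tight $p$-frame from \emph{every} initial measure (Theorem \ref{thm:Wp}).
\end{enumerate}

The closest convergence results that we know are the following. Lin and Rigollet \cite{LR} treat spectrally nonnegative interaction energies on closed manifolds, which include $PFP_p$ on the unit sphere. For initial densities in $L^q$, $q>1$, they show that entropy decreases and deduce that the energy gap is $o(1/t)$. We use the same spectral computation (Lemma \ref{lem:laplace}). Their entropy argument does not carry over directly, since our vectors change length and our data may be singular. Chizat and Bach \cite{CB} treat homogeneous flows for functionals that are convex in the measure. They prove optimality of the limit, assuming that the flow converges and that the initial support reaches all directions. We make neither assumption. To obtain a limit we represent moments and dissipation by finitely many atoms and apply the \L ojasiewicz inequality, a device used for Gaussian mixtures by Wang et al.\ \cite{Wang}. For $p=2$ we reduce the flow to the eigenvalues of the frame operator, as Kim, Park and Shim \cite{KPS} do for a different family of covariance functionals.

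\subsection{Probabilistic $p$-frames}

Let $P_p(\Rd)$ be the set of Borel probability measures with $M_p<\infty$. A measure $\mu\in P_p(\Rd)$ is a \emph{tight $p$-frame} with bound $A>0$ if
$$\int\ip{x}{y}^p\,d\mu(x)=A|y|^p\qquad\text{for all }y\in\Rd.$$
A measure $\mu\in P_2(\Rd)$ is a \emph{probabilistic frame} if its frame operator $S_\mu=\int xx^\top d\mu$ is invertible. Equivalently, $\mu$ is not supported in a hyperplane through the origin.

We write $\sigma$ for the uniform probability measure on $\Sd$, so that $c_{p,d}=\int\ip{u}{v}^pd\sigma(v)$ for $|u|=1$. For $\mu\neq\delta_0$, the \emph{angular measure} $\hat\mu$ is the probability measure on $\Sd$ given by
$$\int f\,d\hat\mu=\frac1{M_p(\mu)}\int_{x\neq0}|x|^pf(x/|x|)\,d\mu(x).$$

\begin{definition}
A measure $\mu\neq\delta_0$ is \emph{diffuse} if $\hat\mu$ vanishes on every Borel subset of $\Sd$ of finite Hausdorff measure $\Hm^{d-2}$.
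\end{definition}

Measures with a density on $\Rd$ or on $\Sd$ are diffuse. In the plane, the condition says only that $\hat\mu$ has no atoms.

\subsection{Two transport distances on $P_p(\Rd)$}

Let $\Gamma(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$, and let $W_p^p(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int|x-y|^pd\gamma$. The space $(P_p(\Rd),W_p)$ is complete. Convergence in it means narrow convergence together with convergence of $M_p$.

The map $\Psi(x)=|x|^{k-1}x$ is a homeomorphism of $\Rd$ which preserves directions and satisfies $|\Psi(x)|^2=|x|^p$. We set
$$D_p(\mu,\nu)=W_2(\Psi_\#\mu,\Psi_\#\nu).$$
Then $\Psi_\#$ is an isometry of $(P_p(\Rd),D_p)$ onto $(P_2(\Rd),W_2)$. The distances $D_p$ and $W_p$ define the same topology, and $D_2=W_2$.

\subsection{Gradient flows and minimizing movements}

We use the framework of \cite{AGS}. The identity map is denoted by $i$, and the set of $W_2$-optimal couplings by $\Gamma_0$. The tangent space $\mathrm{Tan}_\rho$ is the closure of $\{\nabla\zeta:\zeta\in C_c^\infty(\Rd)\}$ in $L^2(\rho;\Rd)$.

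\begin{lemma}[{\cite[Theorem 8.3.1, Propositions 8.4.5 and 8.1.8]{AGS}}]\label{lem:AGS}
Let $\rho_t\in AC^2_{loc}([0,\infty);P_2(\Rd))$.
\begin{enumerate}[label=(\alph*)]
\item There is a field $v_t\in\mathrm{Tan}_{\rho_t}$ with locally integrable norm, unique for a.e.\ $t$, such that $\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0$. Its norm in $L^2(\rho_t)$ is the metric derivative $|\rho'|(t)$.
\item If this continuity equation holds for a Borel field $w_t$ which vanishes at the origin and is Lipschitz in space uniformly in $t$, then $\rho_t$ is the image of $\rho_0$ under the flow of $w_t$.
\end{enumerate}
\end{lemma}

\begin{definition}[{\cite[Definitions 10.3.1 and 11.1.1]{AGS}}]
Such a curve is a \emph{gradient flow} of $F:P_2(\Rd)\to\R$ if, for a.e.\ $t$,
\begin{equation}\label{eq:subdiff}
F(\eta)-F(\rho_t)\geq\inf_{\gamma\in\Gamma_0(\rho_t,\eta)}\int\ip{-v_t(x)}{y-x}\,d\gamma+o(W_2(\rho_t,\eta))\qquad\text{as }\eta\to\rho_t.
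\end{equation}
A curve $\mu_t$ in $P_p(\Rd)$ is a \emph{gradient flow of $TP_p$} if $\rho_t=\Psi_\#\mu_t$ is a gradient flow of the functional $F$ defined by $F(\Psi_\#\mu)=TP_p(\mu)$.
\end{definition}

The \emph{minimizing movement scheme} with step $\tau$ and initial value $\mu^0_\tau$ is
\begin{equation}\label{eq:scheme}
\mu_\tau^n\in\argmin_{\nu\in P_p(\Rd)}\Big\{TP_p(\nu)+\frac{D_p^2(\mu_\tau^{n-1},\nu)}{2\tau}\Big\},\qquad \overline\mu_\tau(t)=\mu^n_\tau\quad\text{for }t\in((n-1)\tau,n\tau].
\end{equation}
For $p=2$ these are the flow and the scheme of \cite{WO}, without the moment constraint.

We also need two classical facts. The first follows from \L ojasiewicz's local gradient inequality by compactness.

\begin{lemma}[\cite{Loj}]\label{lem:loj}
Let $g$ be real analytic on a compact real analytic Riemannian manifold without boundary. Then the set $\mathcal C$ of its critical values is finite, and $\operatorname{dist}(g,\mathcal C)^\theta\leq C|\nabla g|$ everywhere, for some $\theta\in(\frac12,1)$ and $C>0$.
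\end{lemma}

\begin{lemma}[{Eilenberg; see \cite[Theorem 7.7]{Mattila}}]\label{lem:slice}
If $K\subset\Rd$ and $\Hm^{d-1}(K)<\infty$, then $\Hm^{d-2}(K\cap r\Sd)<\infty$ for a.e.\ $r>0$.
\end{lemma}

\subsection{Outline of the paper}

Section \ref{sec:potential} writes the potential as a squared norm, and Section \ref{sec:construction} constructs the flow. The main theorem is stated and proved in Section \ref{sec:main}. Section \ref{sec:two} treats $p=2$ in detail. Section \ref{sec:Wp}, which depends only on Section \ref{sec:potential}, treats the scheme for $W_p$.

Positive constants $C,c$ depend only on $d$ and $p$, and may change from line to line. Constants implied by $O(\cdot)$ as $t\to\infty$ may also depend on the initial measure.

\section{Gradient descent for the tightness potentials}

\subsection{The $p$-tightness potential}\label{sec:potential}

For $u\in\Sd$ define the symmetric tensor
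$$\Phi(u)=u^{\otimes p}-\int v^{\otimes p}\,d\sigma(v),$$
and let $\E$ be the span of these tensors, with the Euclidean inner product. The map $\Phi$ is even, $\int\Phi\,d\sigma=0$, and $\ip{\Phi(u)}{\Phi(v)}=\ip uv^p-c_{p,d}$. In particular $|\Phi|\leq1$. For $\mu\neq\delta_0$ we obtain
\begin{equation}\label{eq:square}
TP_p(\mu)=M_p(\mu)\,|a(\mu)|^2,\qquad\text{where}\quad a(\mu)=\int\Phi\,d\hat\mu,\quad |a(\mu)|\leq1.
\end{equation}
We put $a(\delta_0)=0$. The map $a$ is continuous on $P_p(\Rd)\setminus\{\delta_0\}$.

A symmetric tensor is determined by its inner products with the tensors $y^{\otimes p}$, and
$$\ip{a(\mu)}{y^{\otimes p}}=\frac1{M_p(\mu)}\int\ip xy^p\,d\mu(x)-c_{p,d}|y|^p.$$
Averaging over $y\in\Sd$ shows that a tight $p$-frame must have bound $c_{p,d}M_p(\mu)$. Hence $\mu\ne\delta_0$ is a tight $p$-frame if and only if $a(\mu)=0$. Also, every form (homogeneous polynomial) $Q$ of degree $p$ is a linear function of $x^{\otimes p}$, so
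\begin{equation}\label{eq:quadrature}
\Big|\int Q\,d\hat\mu-\int Q\,d\sigma\Big|\leq C|a(\mu)|\max_{\Sd}|Q|.
\end{equation}

The next lemma says that spreading out the directions lowers the potential. It is the computation in \cite[(1.13)]{LR}, for our kernel. We write $\Delta_S$ for the Laplacian on $\Sd$.

\begin{lemma}\label{lem:laplace}
Let $\nu$ be a probability measure on $\Sd$ and $a=\int\Phi\,d\nu$. Then $\int\Delta_S\ip a\Phi\,d\nu\leq-2d|a|^2$.
\end{lemma}

\begin{proof}
Expand $\Phi=\sum_jb_je_j$, where the $e_j$ are real orthonormal spherical harmonics of even degrees $\ell_j\in[2,p]$ and $b_j=\int\Phi e_j\,d\sigma$. By the Funk--Hecke formula (Fourier series if $d=2$), each $e_j$ is an eigenfunction of the kernel $\ip uv^p-c_{p,d}$. Therefore
$$\ip{b_j}{b_l}=\iint(\ip uv^p-c_{p,d})\,e_j(u)e_l(v)\,d\sigma(u)\,d\sigma(v)=0\qquad(j\neq l).$$
With $m_j=\int e_j\,d\nu$ we get $|a|^2=\sum_jm_j^2|b_j|^2$ and
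\[\int\Delta_S\ip a\Phi\,d\nu=-\sum_j\ell_j(\ell_j+d-2)\,m_j^2|b_j|^2\leq-2d|a|^2.\qedhere\]
\end{proof}

\subsection{Construction of the flow}\label{sec:construction}

We lift the potential to a Hilbert space, following an idea of Lions (see \cite{GT}). Let $\psi(y)=|y|^2\Phi(y/|y|)$ and $\psi(0)=0$. This map is $2$-homogeneous and smooth away from the origin. Hence $D\psi$ is Lipschitz on $\Rd$ and $D\psi(0)=0$.

Let $m$ be a finite measure and $H=L^2(m;\Rd)$, with norm $\norm\cdot$. For $X\in H$ put
$$a(X)=\frac{1}{\norm X^2}\int\psi(X)\,dm,\qquad G(X)=|a(X)|^2,\qquad F(X)=\norm X^2G(X),$$
with $a(0)=0$. If $X_\#m=\Psi_\#\mu$, then $\norm X^2=M_p(\mu)$, $a(X)=a(\mu)$ and $F(X)=TP_p(\mu)$. For $b\in\E$ let
$$U_b(y)=2\ip b{\psi(y)}-|b|^2|y|^2.$$

\begin{proposition}\label{prop:smooth}
The function $F$ is differentiable on $H$, and $\nabla F(X)=\nabla U_{a(X)}\circ X$. There is $\Lambda\geq4$, depending only on $d$ and $p$, such that $\nabla F$ is $\Lambda$-Lipschitz. Moreover,
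\begin{equation}\label{eq:onesided}
\ip{\nabla F(X)-\nabla F(Z)}{X-Z}\geq-C\big(|a(X)|+|a(Z)|\big)\norm{X-Z}^2.
\end{equation}
\end{proposition}

\begin{proof}
Since $D\psi$ is Lipschitz, $X\mapsto\int\psi(X)\,dm$ is Fr\'echet differentiable. The formula for $\nabla F$ follows from the quotient rule if $X\neq0$, and from $0\leq F(X)\leq\norm X^2$ at the origin.

Suppose that $\norm Z\leq\norm X$ and $X\neq0$. The identity
$$\norm X^2\big(a(X)-a(Z)\big)=\int\big(\psi(X)-\psi(Z)\big)\,dm+\big(\norm Z^2-\norm X^2\big)a(Z)$$
and the Cauchy--Schwarz inequality give $|a(X)-a(Z)|\leq C\norm{X-Z}/\norm X$. For $|b|,|b'|\leq1$, the field $\nabla U_b$ is $C|b|$-Lipschitz, and $|\nabla U_b(y)-\nabla U_{b'}(y)|\leq C|b-b'||y|$. Thus
$$\norm{\nabla F(X)-\nabla F(Z)}\leq C\norm{X-Z}+C|a(X)-a(Z)|\norm Z\leq\Lambda\norm{X-Z}.$$

Finally, for all $Z$ and $b$ we have $F(Z)-\int U_b(Z)\,dm=\norm Z^2|a(Z)-b|^2\geq0$. Taking $b=a(X)$ and expanding $U_b$ gives
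$$F(Z)\geq F(X)+\ip{\nabla F(X)}{Z-X}-C|a(X)|\norm{Z-X}^2.$$
Adding the same inequality with $X$ and $Z$ exchanged proves \eqref{eq:onesided}.
\end{proof}

Take $m=\gamma\in\Gamma(\rho,\eta)$, where $\rho=\Psi_\#\mu$, and apply the proposition to the two coordinate maps. This gives
\begin{equation}\label{eq:taylor}
\Big|F(\eta)-F(\rho)-\int\ip{\nabla U_{a(\mu)}(x)}{y-x}\,d\gamma\Big|\leq\frac\Lambda2\int|x-y|^2d\gamma,
\end{equation}
which extends the expansion in \cite[Proposition 2.5]{WO}. The same choice of $m$ shows that $TP_p$ is $(-\Lambda)$-convex along $D_p$-geodesics, a point left undecided for $p=2$ in \cite[Section 2.4]{WO}. The next two propositions now follow by standard arguments.

\begin{proposition}\label{prop:flow}
Let $\mu_0\in P_p(\Rd)$ and $\rho_0=\Psi_\#\mu_0$. Let $X_t\in L^2(\rho_0;\Rd)$ solve
\begin{equation}\label{eq:ode}
\dot X_t=-\nabla F(X_t),\qquad X_0=i.
\end{equation}
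Then $\Psi_\#\mu_t=(X_t)_\#\rho_0$ defines the only gradient flow of $TP_p$ starting at $\mu_0$. It satisfies
\begin{equation}\label{eq:energy}
TP_p(\mu_t)+\int_s^t|\mu'|^2(r)\,dr=TP_p(\mu_s),\qquad D_p(\mu_t,\nu_t)\leq e^{\Lambda t}D_p(\mu_0,\nu_0)
\end{equation}
for all $0\leq s\leq t$ and every other gradient flow $\nu_t$. Here $|\mu'|$ is the metric derivative for $D_p$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:ode} has a unique global solution because $\nabla F$ is Lipschitz. Put $a_t=a(X_t)$, and let $\phi_t$ be the flow on $\Rd$ of $w_t=-\nabla U_{a_t}$. Each $\phi_t$ is bi-Lipschitz and positively $1$-homogeneous. Both $X_t$ and $\phi_t$ solve $\dot Z=w_t\circ Z$ in $L^2(\rho_0;\Rd)$, so they agree.

The curve $\rho_t=(\phi_t)_\#\rho_0$ is locally Lipschitz and solves the continuity equation with the field $w_t$. This field lies in $\mathrm{Tan}_{\rho_t}$: cut off and mollify $U_{a_t}$, using $|U_{a_t}(y)|\leq C|y|^2$ and $|w_t(y)|\leq C|y|$. By \eqref{eq:taylor} it satisfies \eqref{eq:subdiff}. So we have a gradient flow, with $|\mu'|(t)=\norm{\dot X_t}$. The energy identity is the integral of $\frac d{dt}F(X_t)=-\norm{\dot X_t}^2$.

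Let $\tilde\rho_t=\Psi_\#\tilde\mu_t$ be any gradient flow from $\rho_0$, with tangent field $v_t$. For $\zeta\in C_c^\infty$ and small $|s|$, the map $i+s\nabla\zeta$ is the gradient of a smooth convex function. It therefore induces the only optimal coupling of $\tilde\rho_t$ with its image. Comparing \eqref{eq:subdiff} and \eqref{eq:taylor} for both signs of $s$ gives
$$\int\ip{v_t+\nabla U_{a(\tilde\mu_t)}}{\nabla\zeta}\,d\tilde\rho_t=0\qquad\text{for a.e.\ }t.$$
By Lemma \ref{lem:AGS}(b), $\tilde\rho_t=(\tilde\phi_t)_\#\rho_0$, where $\tilde\phi_t$ is the flow of $-\nabla U_{a(\tilde\mu_t)}$. Then $a(\tilde\phi_t)=a(\tilde\mu_t)$, so $\tilde\phi_t$ solves \eqref{eq:ode} and $\tilde\rho_t=\rho_t$.

For the stability estimate, take $\gamma\in\Gamma_0(\Psi_\#\mu_0,\Psi_\#\nu_0)$. The two flow maps, composed with the two coordinates, solve $\dot Z=-\nabla F(Z)$ in $L^2(\gamma;\Rd)$. Now apply Gr\"onwall's lemma.
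\end{proof}

By homogeneity $\ip{\nabla F(X)}X=2F(X)$. It follows that
\begin{equation}\label{eq:mass}
M_p(\mu_t)=\norm{X_t}^2=M_p(\mu_0)\exp\Big(-4\int_0^t|a_s|^2ds\Big).
\end{equation}

\begin{proposition}\label{prop:scheme}
If $\tau\leq1/(2\Lambda)$, each step of \eqref{eq:scheme} has exactly one solution, and
\begin{equation}\label{eq:error}
D_p(\overline\mu_\tau(t),\mu_t)\leq2e^{2\Lambda t}\Big(D_p(\mu_\tau^0,\mu_0)+\Lambda\tau\sqrt{M_p(\mu_0)}\Big)\qquad\text{for all }t>0.
\end{equation}
\end{proposition}

\begin{proof}
Given $\rho\in P_2(\Rd)$, the contraction principle gives a unique $J\in L^2(\rho;\Rd)$ with $J+\tau\nabla F(J)=i$. Let $\eta\in P_2(\Rd)$ and $\gamma\in\Gamma_0(\rho,\eta)$, and let $X,Z\in L^2(\gamma;\Rd)$ be the coordinate maps. The function $F+\frac1{2\tau}\norm{\cdot-X}^2$ is strictly convex, and $J\circ X$ is a critical point of it. Hence
$$F(\eta)+\frac{W_2^2(\rho,\eta)}{2\tau}\geq F(J\circ X)+\frac{\norm{J\circ X-X}^2}{2\tau}\geq F(J_\#\rho)+\frac{W_2^2(\rho,J_\#\rho)}{2\tau},$$
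and equality forces $Z=J\circ X$. So $J_\#\rho$ is the unique minimizer.

Now work in $L^2$ of an optimal coupling of $\Psi_\#\mu^0_\tau$ and $\Psi_\#\mu_0$, with coordinate maps $X^0$ and $X_0$. Let $X_t=\phi_t\circ X_0$, and define $X^n$ by $X^n+\tau\nabla F(X^n)=X^{n-1}$. By the first part, $X^n$ has law $\Psi_\#\mu^n_\tau$. Put
$$e_n=\norm{X^n-X_{n\tau}},\qquad L_n=\int_{(n-1)\tau}^{n\tau}\norm{\dot X_t}\,dt.$$
The exact solution satisfies $\norm{X_{n\tau}+\tau\nabla F(X_{n\tau})-X_{(n-1)\tau}}\leq\Lambda\tau L_n$. Subtract the equation for $X^n$ and take the inner product with $X_{n\tau}-X^n$. Proposition \ref{prop:smooth} gives
\begin{equation}\label{eq:recursion}
(1-\tau\omega_n)e_n\leq e_{n-1}+\Lambda\tau L_n,\qquad\omega_n=\min\big\{\Lambda,\ C(|a(X^n)|+|a_{n\tau}|)\big\}.
\end{equation}
By \eqref{eq:mass}, $L_n\leq L:=\Lambda\tau\norm{X_0}$. Thus $(1-\Lambda\tau)(e_n+L)\leq e_{n-1}+L$. For $t\in((n-1)\tau,n\tau]$, the left side of \eqref{eq:error} is at most $e_n+L$, and $(1-\Lambda\tau)^{-n}\leq2e^{2\Lambda t}$.
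\end{proof}

\subsection{Well-posedness and convergence to tight $p$-frames}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $p\geq2$ be even. There is $\alpha>0$, depending only on $d$ and $p$, such that the following hold.
\begin{enumerate}
\item Every $\mu_0\in P_p(\Rd)$ is the initial value of exactly one gradient flow $\mu_t$ of $TP_p$ for the distance $D_p$. It satisfies the energy identity and the stability estimate \eqref{eq:energy}.
\item For $\tau\leq1/(2\Lambda)$ the scheme \eqref{eq:scheme} is uniquely solvable, and it approximates $\mu_t$ with the first-order error \eqref{eq:error}.
\item If $\mu_0\neq\delta_0$, then either $M_p(\mu_t)\to0$ exponentially, or there is a tight $p$-frame $\mu_\infty$ with
$$D_p(\mu_t,\mu_\infty)=O(t^{-\alpha}),\qquad TP_p(\mu_t)=O(t^{-1-2\alpha}).$$
\item The set $\mathcal B_p$ of initial values whose flow converges to a tight $p$-frame contains every diffuse measure. It is open and dense in $P_p(\Rd)$, and it contains no measure supported in a hyperplane through the origin.
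\end{enumerate}
\end{theorem}

\begin{proof}
Items 1 and 2 are Propositions \ref{prop:flow} and \ref{prop:scheme}. Item 3 and the openness of $\mathcal B_p$ are proved in Proposition \ref{prop:limit} below. Proposition \ref{prop:diffuse} shows that diffuse measures lie in $\mathcal B_p$. Density follows, since absolutely continuous measures are dense.

Suppose that $\mu_0$ is supported in a hyperplane through the origin, and let $R$ be the reflection in it. Then $F(RX)=F(X)$ and $RX_0=X_0$, so $RX_t=X_t$ by uniqueness. Thus $\mu_t$ and its limit remain in the hyperplane, and $\mu_0\notin\mathcal B_p$.
\end{proof}

\begin{remark}
The uniform measure on a great subsphere $S^{d-2}$ is not in $\mathcal B_p$. So the dimension $d-2$ in the definition of a diffuse measure cannot be lowered.

The theorem also produces finite frames. Let $x_1,x_2,\dots$ be independent samples from a diffuse measure in $P_p(\Rd)$. Almost surely their empirical measures converge in $P_p(\Rd)$, and so lie in the open set $\mathcal B_p$ for all large $N$. For such $N$, the flow moves $x_1,\dots,x_N$ to limits $\varphi_1,\dots,\varphi_N$ which satisfy $\sum_j\ip{\varphi_j}y^p=A|y|^p$ exactly, with $A>0$.
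\end{remark}

For the remaining proofs let $\mu_0\neq\delta_0$, and put
$$Y_t=X_t/\norm{X_t},\qquad V_b(y)=2\ip b{\psi(y)}-2|b|^2|y|^2.$$
If $\norm Y=1$, then $\nabla G(Y)=\nabla F(Y)-2G(Y)Y=\nabla V_{a(Y)}\circ Y$. Equations \eqref{eq:ode} and \eqref{eq:mass} therefore give
\begin{equation}\label{eq:normalized}
\dot Y_t=-\nabla G(Y_t)=-\nabla V_{a_t}\circ Y_t,\qquad\frac d{dt}G(Y_t)=-\norm{\dot Y_t}^2.
\end{equation}
Let $G_\infty$ be the limit of the nonincreasing function $G(Y_t)=|a_t|^2$.

\begin{proposition}\label{prop:limit}
We have $\int_0^\infty\norm{\dot Y_t}\,dt<\infty$. If $G_\infty>0$, then $M_p(\mu_t)\to0$ exponentially. If $G_\infty=0$, then $\mu_t$ converges to a tight $p$-frame at the rates stated in Theorem \ref{thm:main}. The set $\mathcal B_p$ is open.
\end{proposition}

\begin{proof}
Let $N=\dim\E+2$. On $S^{N-1}\times(\Sd)^N$ consider the analytic function
$$g(s,u)=\Big|\sum_{j=1}^Ns_j^2\Phi(u_j)\Big|^2,$$
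and let $\mathcal C$ and $\theta$ be given by Lemma \ref{lem:loj}. We claim that, in every space $L^2(m;\Rd)$,
\begin{equation}\label{eq:gradineq}
\operatorname{dist}(G(Y),\mathcal C)^\theta\leq C\norm{\nabla G(Y)}\qquad\text{whenever }\norm Y=1.
\end{equation}
Let $a=a(Y)$, and let $\nu$ be the image of the probability measure $|Y|^2m$ under $Y/|Y|$. By homogeneity,
$$\big(a,\norm{\nabla G(Y)}^2\big)=\int\big(\Phi(u),|\nabla V_a(u)|^2\big)\,d\nu(u)\in\E\times\R.$$
By Carath\'eodory's theorem, this integral is unchanged when $\nu$ is replaced by a suitable probability measure $\sum_{j=1}^Ns_j^2\delta_{u_j}$. Regard $Z=(s_ju_j)_j$ as a unit vector in $L^2$ of counting measure on $N$ points. Then $a(Z)=a$ and $\norm{\nabla G(Z)}=\norm{\nabla G(Y)}$. The function $g$ is the composition of $G$ with $(s,u)\mapsto(s_ju_j)_j$. The differential of this map has norm at most one, since $|\dot s_ju_j+s_j\dot u_j|^2=\dot s_j^2+s_j^2|\dot u_j|^2$. Thus $g(s,u)=G(Y)$ and $|\nabla g(s,u)|\leq\norm{\nabla G(Y)}$, which proves \eqref{eq:gradineq}.

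By \eqref{eq:normalized}, $\norm{\dot Y_t}\to0$ along a sequence of times, so $G_\infty\in\mathcal C$. Put $e(t)=G(Y_t)-G_\infty$. For large $t$ we have $e=\operatorname{dist}(G(Y_t),\mathcal C)$, and hence $e^\theta\leq C\norm{\dot Y_t}$. If $e$ vanishes at some time, then $Y_t$ is constant afterwards. Otherwise, for large $t$,
$$\dot e\leq-c\,e^{2\theta},\qquad\norm{\dot Y_t}\leq-C\frac d{dt}e^{1-\theta}.$$
In both cases, with $\alpha=(1-\theta)/(2\theta-1)$,
$$e(t)=O(t^{-1-2\alpha}),\qquad\int_t^\infty\norm{\dot Y_s}\,ds=O(t^{-\alpha}).$$
In particular $Y_t$ converges to a unit vector $Y_\infty$.

If $G_\infty>0$, then \eqref{eq:mass} gives exponential decay of $M_p(\mu_t)$. If $G_\infty=0$, then $|a_t|^2=e(t)$ is integrable, and \eqref{eq:mass} shows that $\norm{X_t}$ tends to a \emph{positive} limit with error $O(t^{-2\alpha})$. So $\norm{X_t-X_\infty}=O(t^{-\alpha})$ for some $X_\infty\neq0$ with $a(X_\infty)=0$. The corresponding measure $\mu_\infty$ is a tight $p$-frame, and $TP_p(\mu_t)\leq M_p(\mu_0)e(t)$.

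Finally, choose $g_*>0$ smaller than every positive element of $\mathcal C$. A measure $\mu_0\neq\delta_0$ lies in $\mathcal B_p$ if and only if $|a(\mu_t)|^2<g_*$ for some $t$. By the stability estimate in \eqref{eq:energy}, this is an open condition.
\end{proof}

It remains to exclude $G_\infty>0$ for diffuse data. In that case Lemma \ref{lem:laplace} forces a positive mass of particles to converge to unstable points, and we show that such particles start on a set of codimension one. The cone estimate that we use comes from the stable manifold theorem, which is applied to finite-dimensional gradient descent in \cite{Lee}.

\begin{proposition}\label{prop:diffuse}
If $\mu_0$ is diffuse, then $G_\infty=0$.
\end{proposition}

\begin{proof}
Suppose that $G_\infty>0$. Put $a=a(Y_\infty)\neq0$ and $V=V_a$, and let $\nu$ be the image of $|Y_\infty|^2\rho_0$ under $Y_\infty/|Y_\infty|$. On the unit sphere $V=2\ip a\Phi-2|a|^2$, so $\int V\,d\nu=0$. Since $V$ is $2$-homogeneous, its Euclidean Laplacian on the sphere is $\Delta V=\Delta_SV+2dV$. Lemma \ref{lem:laplace} gives
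$$\int\Delta V\,d\nu\leq-4d|a|^2<0.$$
Hence $Y_\infty$ takes values in the open cone $\mathcal O=\{z\neq0:\Delta V(z)<0\}$ on a set of positive $\rho_0$-measure.

For each $x\in\Rd$, the path $y_t(x)=\phi_t(x)/\norm{X_t}$ solves $\dot y=-\nabla V_{a_t}(y)$. By Proposition \ref{prop:limit},
$$\int\int_0^\infty|\dot y_t(x)|\,dt\,d\rho_0(x)\leq\int_0^\infty\norm{\dot Y_t}\,dt<\infty,$$
so $y_t(x)\to Y_\infty(x)$ for $\rho_0$-a.e.\ $x$. Therefore the Borel set
$$\mathcal U=\{x:\ y_t(x)\text{ converges to a point of }\mathcal O\}$$
has positive $\rho_0$-measure. It is invariant under positive dilations and omits the origin. As $\Psi$ preserves directions,
\begin{equation}\label{eq:charged}
\hat\mu_0(\mathcal U\cap\Sd)>0.
\end{equation}

Fix $z\in\mathcal O$. The Hessian $\mathcal A=D^2V(z)$ has negative trace. Let $\Pi\neq0$ be the orthogonal projection onto the sum of its negative eigenspaces, and choose $\lambda>0$ so that the negative eigenvalues are at most $-\lambda$. Since $a_t\to a$, there are an open ball $B_z\subset\mathcal O$ about $z$ and a time $T_z$ such that
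$$\norm{D^2V_{a_t}(y)-\mathcal A}_{op}\leq\lambda/4\qquad\text{for }y\in B_z,\ t\geq T_z.$$
For each integer $n\geq T_z$, let $K_{z,n}=\{x:y_t(x)\in B_z\text{ for all }t\geq n\}$.

Take $x,x'\in K_{z,n}$ and put $\xi=y_t(x)-y_t(x')$. Since $B_z$ is convex, $|\dot\xi+\mathcal A\xi|\leq\lambda|\xi|/4$ for $t\geq n$. The matrix $\mathcal A$ is positive semidefinite on $\ker\Pi$, so $q=|\Pi\xi|^2-|(I-\Pi)\xi|^2$ satisfies
$$\dot q\geq2\lambda|\Pi\xi|^2-\frac\lambda2|\xi|^2\geq\frac\lambda2q.$$
But $q$ is bounded, so $q(n)\leq0$. This says that $y_n(K_{z,n})$ is the graph of a $1$-Lipschitz map over a bounded subset of $\ker\Pi$. Since $\dim\ker\Pi\leq d-1$ and $y_n$ is bi-Lipschitz, we get $\Hm^{d-1}(K_{z,n})<\infty$.

Countably many balls $B_z$ cover $\mathcal O$, so countably many sets $K_{z,n}$ cover $\mathcal U$. By Lemma \ref{lem:slice} there is an $r>0$ such that each of these sets meets $r\Sd$ in a set of finite $\Hm^{d-2}$-measure. Dilate by $1/r$ and use the Borel regularity of Hausdorff measure. Then $\mathcal U\cap\Sd$ is covered by countably many Borel sets of finite $\Hm^{d-2}$-measure. Since $\mu_0$ is diffuse, this contradicts \eqref{eq:charged}.
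\end{proof}

\subsection{Locating the limit when $p=2$}\label{sec:two}

For $p=2$ we have $a(\mu)=S_\mu/M_2(\mu)-I/d$. The velocity is $-(4a(\mu)-2|a(\mu)|^2I)x$, which is the field $-4T_\mu x$ of \cite{WO}. In this case a conservation law identifies the limit.

\begin{theorem}\label{thm:two}
The set $\mathcal B_2$ is exactly the set of probabilistic frames. If $\mu_0$ is a probabilistic frame with frame operator $S$, then the following hold.
\begin{enumerate}
\item The limit of the flow is the tight frame
$$\mu_\infty=\big(\sqrt A\,S^{-1/2}\big)_\#\mu_0,\qquad\text{with bound}\quad A=\sqrt{\frac{\operatorname{tr}S}{d}\,(\det S)^{1/d}}.$$
\item If $\mu_0$ is not tight, then $e^{8t/d}W_2(\mu_t,\mu_\infty)$ and $e^{16t/d}TP_2(\mu_t)$ have finite positive limits as $t\to\infty$.
\item There is a constant $K$, depending only on $S$, such that for $\mu_\tau^0=\mu_0$ and $\tau\leq1/(2\Lambda)$,
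$$\sup_{t>0}W_2(\overline\mu_\tau(t),\mu_t)\leq K\tau.$$
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, every element of $\mathcal B_2$ is a frame. Conversely, let $\mu_0$ be a frame, and choose orthonormal coordinates with $S=\operatorname{diag}(\lambda_j)$ and $0<\lambda_1\leq\dots\leq\lambda_d$. The linear maps
$$X(x)=\big(s_jx_j/\sqrt{\lambda_j}\big)_{j=1}^d,\qquad s\in\Rd,$$
form a subspace of $L^2(\mu_0;\Rd)$ on which $\norm X=|s|$. The frame operator of $X_\#\mu_0$ is $\operatorname{diag}(s_j^2)$. Put $M=|s|^2$ and $\beta_j=s_j^2/M$, so that $G=\sum_j(\beta_j-1/d)^2$. The gradient $\nabla F$ maps this subspace into itself, with components
\begin{equation}\label{eq:diag}
(\nabla F)_j=(4\beta_j-4/d-2G)s_j.
\end{equation}
Both the flow and the scheme therefore stay in it. They start at $s_j=\sqrt{\lambda_j}$.

Along the flow the $s_j$ remain positive. By \eqref{eq:mass} and \eqref{eq:diag},
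$$\frac d{dt}\log M=-4G,\qquad\frac d{dt}\log\prod_js_j^2=4dG.$$
So $M(\prod_js_j^2)^{1/d}$ is constant, equal to $dA^2$. The inequality between the arithmetic and geometric means then gives $M\geq dA$. By item 3 of Theorem \ref{thm:main}, $\mu_0\in\mathcal B_2$. Since the limit is tight, all the $s_j$ have the same limit, and the conservation law shows that it is $\sqrt A$. This proves item 1.

Next, \eqref{eq:diag} gives $\frac d{dt}\beta_j^{-1}=8-8(1/d+G)\beta_j^{-1}$. Subtracting two of these equations and using \eqref{eq:mass}, we find
$$\frac1{\beta_j(t)}-\frac1{\beta_l(t)}=\Big(\frac1{\beta_j(0)}-\frac1{\beta_l(0)}\Big)\Big(\frac{M(t)}{M(0)}\Big)^2e^{-8t/d}.$$
We know that $\beta_j\to1/d$ and $\sum_j\beta_j=1$. So each $e^{8t/d}(\beta_j-1/d)$ converges, and the limits are not all zero unless $\mu_0$ is tight. This gives the statement about $TP_2=MG$. It also gives $M-dA=O(e^{-16t/d})$, whence
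$$s_j-\sqrt A=\sqrt M\big(\sqrt{\beta_j}-d^{-1/2}\big)+O(e^{-16t/d}).$$
A positive diagonal map is an optimal transport map, so $W_2^2(\mu_t,\mu_\infty)=\sum_j(s_j-\sqrt A)^2$. Item 2 follows.

For the scheme, \eqref{eq:diag} gives
$$s_j^{n-1}=f_js_j^n,\qquad f_j=1+\tau\big(4\beta_j^n-4/d-2G(X^n)\big).$$
Since $\tau\leq1/8$, the factors $f_j$ are positive, and they are ordered like the $\beta_j^n$. By induction $0<s_1^n\leq\dots\leq s_d^n$. Put $R_n=s_d^n/s_1^n$. We have $f_1\leq1$, and $\beta_d^n-\beta_1^n=\beta_d^n(1-R_n^{-2})\geq(1-R_n^{-1})/d$. Therefore
$$R_{n-1}=R_n\frac{f_d}{f_1}\geq R_n\big(1+4\tau(\beta_d^n-\beta_1^n)\big)\geq R_n+\frac{4\tau}d(R_n-1).$$
Summing gives $\tau\sum_{n\geq1}(R_n-1)\leq dR_0/4$. Moreover $|a(X^n)|\leq\sqrt d\,(\beta_d^n-\beta_1^n)\leq2\sqrt d\,(R_n-1)$.

Both $|a_t|$ and $\norm{\dot X_t}$ are $O(e^{-8t/d})$. In \eqref{eq:recursion}, the sums $\tau\sum_n\omega_n$ and $\sum_nL_n$ are thus bounded in terms of $S$ alone. Since $e_0=0$ and $\tau\omega_n\leq1/2$,
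$$e_n\leq\Lambda\tau\exp\Big(2\tau\sum_l\omega_l\Big)\sum_lL_l\qquad\text{for all }n.$$
Times between grid points add at most $\Lambda\tau\norm{X_0}$ to the error. This proves item 3.
\end{proof}

\begin{remark}
It is reported in \cite[Remark 2.9]{WO} that, in practice, the scheme finds the closest tight frame. This is true up to a dilation. The closest tight frame is $(\sqrt{A_*}\,S^{-1/2})_\#\mu_0$ with $A_*=(\frac1d\operatorname{tr}S^{1/2})^2$; see \cite[Corollary 2.1]{CS}, and \cite{CO} for the Parseval case. When $d=2$, the bounds $A_*$ and $A$ are the arithmetic and geometric means of $(\lambda_1+\lambda_2)/2$ and $\sqrt{\lambda_1\lambda_2}$. In the plane, therefore, $A<A_*$ for every frame that is not already tight.
\end{remark}

\subsection{Extension to the distance $W_p$}\label{sec:Wp}

The iterates of \eqref{eq:scheme} with a small step are images of the initial measure under maps. They cannot split an atom, and so they cannot turn a point mass into a frame. For $p\geq4$ the scheme for $W_p$ behaves differently. Spreading mass over a distance $\eps$ gains an amount of order $\eps^2$, while its cost is of order $\eps^p$.

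To prevent the potential from decreasing by dilation, we work on $\Sigma_p=\{\mu:M_p(\mu)=1\}$. On this set $TP_p=PFP_p-c_{p,d}=|a|^2$. For $h=p\tau^{p-1}$, define
$$\mathcal J(\mu;\nu)=TP_p(\nu)+\frac1hW_p^p(\mu,\nu).$$

\begin{theorem}\label{thm:Wp}
Let $p\geq4$ be even and $0<h\leq4^{-p}$. There are $\kappa\in(0,1)$ and $K>0$, depending only on $d$, $p$ and $h$, with the following property. For every $\mu^0\in\Sigma_p$, the scheme
$$\mu^{n}\in\argmin_{\nu\in\Sigma_p}\mathcal J(\mu^{n-1};\nu)$$
has a solution at each step. Every sequence so obtained converges to a tight $p$-frame $\mu^\infty\in\Sigma_p$, and for all $n\geq0$,
$$TP_p(\mu^n)\leq\kappa^n\,TP_p(\mu^0),\qquad W_p^p(\mu^n,\mu^\infty)\leq K\kappa^n\,TP_p(\mu^0).$$
\end{theorem}

\begin{proof}
Minimizers exist by Proposition \ref{prop:exist} below. Proposition \ref{prop:descent} gives $\mathcal J(\mu^{n-1};\mu^n)\leq\kappa\,TP_p(\mu^{n-1})$. This yields the first estimate, and also $W_p^p(\mu^{n-1},\mu^n)\leq h\kappa^nTP_p(\mu^0)$. Summing the $p$-th roots shows that the sequence is Cauchy and gives the second estimate. The limit has $M_p=1$ and $TP_p=0$.
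\end{proof}

\begin{remark}
Take $n=0$ and $h=4^{-p}$, and rescale. For every $\mu\neq\delta_0$ we obtain a tight $p$-frame $\nu$ with $M_p(\nu)=M_p(\mu)$ and $W_p^p(\mu,\nu)\leq C\,TP_p(\mu)$.
\end{remark}

In the proofs we use the forms of degree $p$
$$P_b(x)=\ip b{\chi(x)},\qquad\chi(x)=x^{\otimes p}-|x|^p\int v^{\otimes p}d\sigma(v),\qquad b\in\E.$$
Note that $|P_b(x)|\leq|b||x|^p$ and $\int\chi\,d\mu=M_p(\mu)a(\mu)$. Every $\eta\neq\delta_0$ has a unique positive dilate in $\Sigma_p$, whose $W_p$-distance from $\eta$ is at most $|1-M_p(\eta)^{1/p}|$.

\begin{proposition}\label{prop:exist}
If $p\geq4$, $h\leq4^{-p}$ and $\mu\in\Sigma_p$, then $\mathcal J(\mu;\cdot)$ attains its minimum on $\Sigma_p$.
\end{proposition}

\begin{proof}
The infimum $\mathcal J_*$ is at most $TP_p(\mu)\leq1$. Take a minimizing sequence $\nu_j$ and $W_p$-optimal couplings $\gamma_j\in\Gamma(\mu,\nu_j)$. Their moments are bounded, so we may assume that $\gamma_j\to\gamma\in\Gamma(\mu,\eta)$ narrowly. Put $\beta=1-M_p(\eta)\geq0$ and $w^p=\int|x-y|^pd\gamma$.

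For each $\eps>0$ we have $\big||x-y|^p-|y|^p\big|\leq\eps|y|^p+C_\eps|x|^p$. So $|x-y|^p-|y|^p$ is uniformly integrable with respect to the $\gamma_j$, and
$$W_p^p(\mu,\nu_j)\to w^p+\beta.$$
In particular $w^p+\beta\leq h$, so $w\leq1/4$ and $\beta\leq1/4$. Let $\nu\in\Sigma_p$ be the dilate of $\eta$. Then
$$W_p^p(\mu,\nu)\leq(w+\beta)^p\leq w^p+p2^{1-p}\beta\leq w^p+\beta/2.$$

Choose a unit vector $b\in\E$ with $\ip b{a(\nu)}=|a(\nu)|$. The function $|y|^p+P_b(y)$ is continuous and nonnegative, so its integral is narrowly lower semicontinuous. This gives
$$1+\liminf_j|a(\nu_j)|\geq(1-\beta)(1+|a(\nu)|)\geq1+|a(\nu)|-2\beta.$$
Since $|a|\leq1$, we get $TP_p(\nu)\leq\liminf_jTP_p(\nu_j)+4\beta$. Altogether $\mathcal J(\mu;\nu)\leq\mathcal J_*+4\beta-\beta/(2h)\leq\mathcal J_*$.
\end{proof}

The geometric rate comes from the next lemma. Near the tight $p$-frames, a displacement of size $\eps$ can reduce $|a|$ by a multiple of $\eps^k$. The square of this quantity has the same order as the cost $\eps^p$.

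\begin{lemma}\label{lem:correct}
There are $r_0,c_1>0$, depending only on $d$ and $p$, with the following property. Let $\mu\in\Sigma_p$, $a=a(\mu)$ and $0<\eps\leq1/2$, and suppose that $c_1\eps^k\leq|a|\leq r_0$. Then some $\nu\in\Sigma_p$ satisfies
$$W_p(\mu,\nu)\leq2\eps,\qquad|a(\nu)|\leq(1+C\eps)|a|-c_1\eps^k.$$
\end{lemma}

\begin{proof}
We first prove that, for every $b\in\E$,
\begin{equation}\label{eq:dual}
\int\min_{|z|\leq1}P_b(u+\eps z)\,d\hat\mu(u)\leq|b|\big((1+C\eps)|a|-c_1\eps^k\big).
\end{equation}
Let $|D^kP_b|^2$ be the sum of the squares of the derivatives of $P_b$ of order $k$. It is a form of degree $2(p-k)=p$. If it vanishes identically, then $P_b=0$, so $b\perp\E$ and $b=0$. Hence $\int|D^kP_b|^2d\sigma\geq c|b|^2$. If $r_0$ is small, then by \eqref{eq:quadrature} the same bound holds for $\hat\mu$, with a smaller $c$. Since $|D^kP_b|\leq C|b|$ on the sphere,
\begin{equation}\label{eq:jet}
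\int|D^kP_b|\,d\hat\mu\geq c|b|.
\end{equation}

Let $\overline P_b(x)$ be the average of $P_b(x+\eps|x|z)$ over the ball $|z|\leq1$. For $u\in\Sd$, the polynomial
$$Q(z)=P_b(u+\eps z)-\min_{|z'|\leq1}P_b(u+\eps z')$$
is nonnegative on that ball, so its average is its normalized $L^1$ norm. All norms on the polynomials of degree at most $p$ are equivalent. The average is therefore at least $c|D^kQ(0)|$, that is,
\begin{equation}\label{eq:osc}
\min_{|z|\leq1}P_b(u+\eps z)\leq\overline P_b(u)-c\,\eps^k|D^kP_b(u)|.
\end{equation}

Terms of odd degree in $z$ average to zero, so $\overline P_b$ is a form of degree $p$. If $u$ has law $\sigma$ and $z$ is independent and uniform in the ball, then the law of $u+\eps z$ is rotation invariant. Since $P_b$ has mean zero on every sphere about the origin, $\int\overline P_b\,d\sigma=\int P_b\,d\sigma=0$. Also $|\overline P_b-P_b|\leq C\eps|b|$ on $\Sd$. Applying \eqref{eq:quadrature} to $\overline P_b-P_b$ gives
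$$\int\overline P_b\,d\hat\mu\leq\ip ab+C\eps|a||b|.$$
Together with \eqref{eq:jet} and \eqref{eq:osc}, this proves \eqref{eq:dual} and fixes $c_1$.

Now consider the probability measures $\gamma$ with first marginal $\mu$ that are concentrated on $\{|y-x|\leq\eps|x|\}$. The vectors $\int\chi(y)\,d\gamma$ form a bounded convex set $\mathcal K\subset\E$. Let $b$ be the point of least norm in its closure. Then $|b|^2\leq\int P_b(y)\,d\gamma$ for every such $\gamma$. Choose $y=x+\eps|x|z(x)$, where $z(x)$ minimizes $P_b(x+\eps|x|z)$ over a finite subset of the unit ball, and let this subset become dense. By homogeneity and $M_p(\mu)=1$, we find that $|b|^2$ is at most the left side of \eqref{eq:dual}. Hence
$$|b|\leq(1+C\eps)|a|-c_1\eps^k;$$
when $b=0$ this holds by the hypothesis $c_1\eps^k\leq|a|$.

Choose $\gamma$ with $|\int\chi(y)\,d\gamma|\leq|b|+\eps|a|$, and let $\eta$ be its second marginal. Then $W_p(\mu,\eta)\leq\eps$ and $|M_p(\eta)^{1/p}-1|\leq\eps$. The dilate $\nu\in\Sigma_p$ of $\eta$ satisfies $W_p(\mu,\nu)\leq2\eps$ and
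\[|a(\nu)|\leq(1-\eps)^{-p}(|b|+\eps|a|)\leq|b|+C\eps|a|.\qedhere\]
\end{proof}

Away from the tight $p$-frames it is enough to spread the mass. Diffusion is used in a similar way in \cite{BV}, to exclude local minima of the Coulomb discrepancy.

\begin{proposition}\label{prop:descent}
Let $p\geq4$ and $h>0$. There is $\kappa=\kappa(d,p,h)\in(0,1)$ such that
$$\inf_{\nu\in\Sigma_p}\mathcal J(\mu;\nu)\leq\kappa\,TP_p(\mu)\qquad\text{for all }\mu\in\Sigma_p.$$
\end{proposition}

\begin{proof}
Let $a=a(\mu)$; we may assume that $a\neq0$. Put $s=(1+2^p/(c_1^2h))^{-1}\in(0,1)$, and define $\eps$ by $c_1\eps^k=s|a|$. If $|a|$ is small, Lemma \ref{lem:correct} applies. It gives $\nu\in\Sigma_p$ with $|a(\nu)|\leq(1-s+C\eps)|a|$ and
$$\frac1hW_p^p(\mu,\nu)\leq\frac{2^ps^2}{c_1^2h}|a|^2=(s-s^2)|a|^2.$$
Since $(1-s)^2+s-s^2=1-s$, we obtain $\mathcal J(\mu;\nu)\leq(1-s+C\eps)|a|^2$. So there is $r_1=r_1(d,p,h)>0$ such that $\mathcal J(\mu;\nu)\leq(1-s/2)|a|^2$ whenever $|a|\leq r_1$.

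Suppose now that $|a|>r_1$, and let $\eps\in(0,1/2]$ be a new parameter. Move each $x\neq0$ to $x\cos\eps+|x|\xi\sin\eps$, where $\xi$ is uniformly distributed on the unit sphere of $x^\perp$. The resulting measure $\nu$ lies in $\Sigma_p$, and $W_p(\mu,\nu)\leq\eps$. Taylor's formula along great circles gives
$$\Big|a(\nu)-a-\frac{\eps^2}{2(d-1)}\int\Delta_S\Phi\,d\hat\mu\Big|\leq C\eps^3.$$
By Lemma \ref{lem:laplace},
$$\mathcal J(\mu;\nu)\leq(1-2\eps^2)|a|^2+C\eps^3+\eps^p/h.$$
Since $p>2$, we can fix $\eps=\eps(d,p,h)$ with $C\eps^3+\eps^p/h\leq\eps^2r_1^2$. Then $\mathcal J(\mu;\nu)\leq(1-\eps^2)|a|^2$. Take $\kappa=\max\{1-s/2,\,1-\eps^2\}$.
\end{proof}

We close with what these arguments leave open. The constants $\alpha$ and $\kappa$ are not explicit. For $p\geq4$ we do not know whether the flow of Theorem \ref{thm:main} converges exponentially from every diffuse measure. Theorem \ref{thm:Wp} concerns exact minimizers with a fixed step; it does not address the cost of computing them, or the limit $\tau\to0$ for the distance $W_p$.

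\end{document}
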